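\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\def\One{\mathbf 1}
\def\E{\mathcal E}\def\I{\mathcal I}\def\cL{\mathcal L}\def\Q{\mathcal Q}\def\Z{\mathcal Z}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\textbf{A Short Proof of the Gaussian Approximation for $\ell^2$ MOSUM Statistics via Exact Covariance Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Gaussian approximation that calibrates the $\ell^2$ moving sum (MOSUM) test of Li, Chen, Wang and Wu for $p$ independent linear series of length $n$ with $q\ge8$ moments. Each squared moving sum is coupled with a polynomial in the innovations whose covariance equals the limiting one exactly. A single interpolation then replaces the high-dimensional central limit theorem, the Gaussian comparison inequality and the fourth-moment expansions of the original proof. The argument also covers the Two-Way MOSUM. Our bound holds under the original assumptions. It implies the original limit theorem when the window length is at least $(n\wedge p)^{1/q}$, and the original rate when, in addition, the temporal decay exponent exceeds $1/3$. Two examples show that the original statement is false without such restrictions, and that neither $1/q$ nor $1/3$ can be lowered.
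\end{abstract}

\section{Introduction}\label{sec_intro}

A break in a large panel of time series, such as stock returns or regional case counts, may move many components by a small amount each. \citet{li2024} detect such breaks by summing squared MOSUM statistics over the components and maximizing over time. Their critical value comes from a Gaussian approximation (GA) of this maximum, which is their main result, Theorem~1. Their Theorem~3 extends it to a Two-Way MOSUM that also scans over groups of components. The purpose of this paper is to prove the GA by a simpler argument. All statement numbers and formulas that we quote from their paper refer to its arXiv version.

Several related tests have been studied. \citet{eichinger2018} treat the MOSUM for a single series, \citet{jirak2015} and \citet{chen2022} aggregate components by an $\ell^\infty$-norm, and \citet{horvath2012} aggregate cumulative sums by an $\ell^2$-norm. More recently, \citet{li2026} calibrate the $\ell^2$ MOSUM jointly over bandwidths under weak cross-sectional dependence, assuming a temporal decay exponent larger than one. \citet{wu2026} handles strong cross-sectional dependence by comparing with Gaussian quadratic forms.

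The proof in \citet{li2024} has four parts. Martingale expansions bound the moments of the squared moving sums from above and below. The high-dimensional central limit theorem of \citet[Proposition~2.1]{cck2017} produces a Gaussian vector with the finite-sample covariance. A case-by-case expansion of fourth moments evaluates that covariance. Finally, a Gaussian comparison inequality from \citet{chen2022} passes to the limiting covariance.

We match the covariance first. If the linear process is replaced by its innovations $\eta_t$, and each diagonal term $\eta_t^2-1$ of the centered square is replaced by $\sqrt2\,\eta_t$, then the covariance becomes \emph{exactly} the limiting one. This is a one-line identity (cf.\ (\ref{eq_exact})), and the cost of the replacement is measured by a variance. Hence no variance lower bound, covariance expansion or comparison of two Gaussian vectors is needed. The remaining normal approximation is proved directly, without recursion. We import only textbook facts: the Marcinkiewicz--Zygmund inequality, Gaussian integration by parts and the Mills ratio bound.

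Most of the individual tools are known. Replacing a linear process by its innovations is classical \citep{phillips1992}. Interpolation for maxima, and the stability of exponential weights under small shifts, are from \citet{cck2013}. The use of exchangeability to cancel the third-order term follows \citet{fang2021} and \citet{cckk2022}. Our interpolation is closest to the one behind Theorem~2(ii) of \citet{cckk2026}, which also uses logistic smoothing and the trapezoidal rule. That paper obtains sharp rates for general sums. We need only a crude version, because the target rate absorbs logarithmic factors. Our two auxiliary lemmas are due to \citet{bennett1962}, \citet{fuk1971} and \citet{cck2015}, and we include their proofs.

In summary, our contributions are the surrogate with the exact covariance, the resulting proof of the GA for both statistics (cf.\ Theorems \ref{thm_one} \& \ref{thm_two}), and a correction of the statement. The correction is unavoidable: Theorem~1 of \citet{li2024} is false as printed, for very short windows and for very slowly decaying dependence (cf.\ Examples \ref{ex_tail} \& \ref{ex_memory}). We keep its assumptions, amend two terms of its rate, and recover the printed conclusions under conditions whose exponents cannot be lowered (cf.\ Corollaries \ref{cor_one} \& \ref{cor_two}). We do not treat the extension to cross-sectionally dependent errors (cf.\ Remark \ref{rmk_dep}).

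\textit{Roadmap.} Section \ref{sec_one} introduces the statistic and its surrogate, and states the main theorem. Section \ref{sec_two} states the Two-Way version. Appendix \ref{sec_examples} contains the counterexamples and Appendix \ref{sec_proofs} the proofs.

\textit{Notation.} We write $|\cdot|_2$ and $|\cdot|_\infty$ for the usual norms of a vector or sequence, $|\cdot|_{\max}$ for the largest absolute entry of a matrix, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. For random variables, $\|X\|_s=(\EE|X|^s)^{1/s}$, $\E_0(X)=X-\EE X$ and $\rho(X,Y)=\sup_{u\in\RR}|\PP(X\le u)-\PP(Y\le u)|$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $q,\mu_q,\beta,C_0$ below. In Proposition \ref{prop_GA} and its proof they depend only on $K$.

\section{Gaussian Approximation for the $\ell^2$ MOSUM}\label{sec_one}

\subsection{Model and Test Statistic}

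We work throughout under the null hypothesis of no break, so that the observations in $\RR^p$ are
\[
Y_t=\mu_0+\epsilon_t,\qquad \epsilon_t=\sum_{k\ge0}A_k\eta_{t-k},\qquad 1\le t\le n,
\]
with $A_k\in\RR^{p\times p}$. Let $\sigma_j>0$ be the long-run standard deviation of the $j$-th series. The following three assumptions are those of \citet{li2024}.

\begin{assumption}[Moments]\label{asm_moment}
The $\eta_{t,j}$ are i.i.d.\ with mean zero and variance one, and $\mu_q=\|\eta_{1,1}\|_q$ is finite for some $q\ge8$.
\end{assumption}
\begin{assumption}[Temporal decay]\label{asm_decay}
For some $C_0,\beta>0$, the rows of the $A_k$ satisfy $\sum_{k\ge h}|A_{k,j,\cdot}|_2\le C_0\sigma_j(1\vee h)^{-\beta}$ for all $j$ and all $h\ge0$.
\end{assumption}
\begin{assumption}[Independent components]\label{asm_indep}
Every $A_k$ is diagonal.
\end{assumption}

Let the window length $m=bn$ be an integer with $1\le m<n/2$, and let $\I=\{m+1,\ldots,n-m\}$. The test statistic is
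\[
\Q_n=\max_{i\in\I}\sum_{j=1}^p\E_0(V_{i,j}^2),\qquad\text{where }
V_{i,j}=\frac1{m\sigma_j}\Big(\sum_{t=i-m}^{i-1}Y_{t,j}-\sum_{t=i}^{i+m-1}Y_{t,j}\Big).
\]
It is compared with the maximum of a centered Gaussian vector $(\Z_i)_{i\in\I}$ with
\[
\EE(\Z_i\Z_{i'})=\frac p{m^2}\,g\Big(\frac{|i-i'|}m\Big),\qquad
g(z)=\begin{cases}18z^2-24z+8,&0\le z<1,\\ 2z^2-8z+8,&1\le z<2,\\ 0,&z\ge2.\end{cases}
\]
Our goal is to bound $\rho_n=\rho(\Q_n,\max_{i\in\I}\Z_i)$.

\subsection{A Surrogate with the Exact Covariance}

For $i\in\ZZ$, define the weight sequence $w_i=(w_{i,t})_{t\in\ZZ}$ by $w_{i,t}=m^{-1/2}(\One_{i-m\le t<i}-\One_{i\le t<i+m})$. Counting the overlaps of equal and of opposite sign gives
\begin{equation}\label{eq_kappa}
\langle w_i,w_{i'}\rangle=\kappa\Big(\frac{|i-i'|}m\Big),\qquad
\kappa(z)=(2-3z)\One_{0\le z<1}+(z-2)\One_{1\le z<2}.
\end{equation}
Observe that $g=2\kappa^2$. Let $\zeta_{i,j}=\sum_tw_{i,t}\eta_{t,j}$ be the moving sum of the innovations. We define the \emph{surrogate}
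\begin{equation}\label{eq_surrogate}
y_{i,j}=2\sum_{t<t'}w_{i,t}w_{i,t'}\eta_{t,j}\eta_{t',j}+\sqrt2\sum_tw_{i,t}^2\eta_{t,j}
=\zeta_{i,j}^2-\sum_tw_{i,t}^2\big(\eta_{t,j}^2-\sqrt2\,\eta_{t,j}\big).
\end{equation}
The variables $\eta_{t,j}\eta_{t',j}$, $t<t'$, together with the $\eta_{t,j}$, are centered and orthonormal. Therefore, for every $m$ and every law of the innovations,
\begin{equation}\label{eq_exact}
\EE(y_{i,j}y_{i',j})=4\sum_{t<t'}w_{i,t}w_{i',t}w_{i,t'}w_{i',t'}+2\sum_tw_{i,t}^2w_{i',t}^2
=2\langle w_i,w_{i'}\rangle^2=g\Big(\frac{|i-i'|}m\Big).
\end{equation}
The next proposition shows that closeness to such a surrogate in mean square suffices for the GA, provided that no single summand is large.

\begin{proposition}[GA through a surrogate]\label{prop_GA}
Let $(X_j,\tilde X_j)$, $1\le j\le p$, be independent pairs of centered random vectors in $\RR^d$, with coordinates $x_{\varphi,j}$ and $\tilde x_{\varphi,j}$. Suppose that, for some $B,K\ge1$ and $\theta\ge0$, and for all $1\le\varphi\le d$,
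\begin{equation}\label{eq_conditions}
\sum_j\EE\tilde x_{\varphi,j}^2=8,\qquad \sum_j\EE\tilde x_{\varphi,j}^4\le K/B,\qquad \sum_j\EE(x_{\varphi,j}-\tilde x_{\varphi,j})^2\le K\theta^2.
\end{equation}
Let $Z\sim N(0,\Gamma)$ with $\Gamma=\sum_j\EE(\tilde X_j\tilde X_j^\top)$. Then, for all $L\ge1\vee\log d$ and $\tau\ge B^{-1/6}$,
\[
\rho\Big(\max_\varphi\sum_jx_{\varphi,j},\ \max_\varphi Z_\varphi\Big)\lesssim \theta L+\tau L^{3/2}+e^{-L}+\PP\big(\max_{\varphi,j}|x_{\varphi,j}|>\tau\big).
\]
\end{proposition}

\subsection{Main Theorem}

Theorem~1 of \citet{li2024} asserts, under Assumptions \ref{asm_moment}--\ref{asm_indep}, that
\begin{equation}\label{eq_printed}
\rho_n\lesssim\Delta_0+\Delta_1+\Delta_2,
\end{equation}
where
\[
\Delta_0=\Big(\frac{\log^2n}m\Big)^{1/3},\qquad
\Delta_1=\Big(\frac{n^{4/q}\log^7(pn)}p\Big)^{1/6},\qquad
\Delta_2=\Big(\frac{n^{4/q}\log^3(pn)}{p^{1-2/q}}\Big)^{1/3},
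\]
and consequently that
\begin{equation}\label{eq_limit}
\rho_n\to0\quad\text{if }\log n=o(m^{1/2})\text{ and }n^4p^{2-q}\log^{3q}(pn)\to0.
\end{equation}
To state our version, we set
\[
\theta_m=\frac1{\sqrt m}\sum_{h=1}^mh^{-1/2-\beta}\asymp
\begin{cases}m^{-1/2},&\beta>1/2,\\ m^{-1/2}\log(2m),&\beta=1/2,\\ m^{-\beta},&\beta<1/2,\end{cases}
\qquad
\Delta_*=\Big(\frac{(np)^{4/q}\log^3n}{m^2p}\Big)^{1/3}.
\]

\begin{theorem}[GA for the $\ell^2$ MOSUM]\label{thm_one}
Under Assumptions \ref{asm_moment}--\ref{asm_indep}, for all $n$, $p$ and $m$,
\[
\rho_n\lesssim\theta_m\log n+\Delta_1+\Delta_*.
\]
\end{theorem}

For $\beta>1/2$ the first term is of order $\Delta_0^{3/2}$, which improves on $\Delta_0$. The last term is at most $(p^{1/q}/m)^{2/3}\Delta_2$.

\begin{corollary}[The printed statement]\label{cor_one}
Suppose that Assumptions \ref{asm_moment}--\ref{asm_indep} hold.
\begin{itemize}
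\item[(i)] If $m\ge(n\wedge p)^{1/q}$, then (\ref{eq_limit}) holds for every $\beta>0$, and (\ref{eq_printed}) holds for every $\beta>1/3$.
\item[(ii)] If $p\ge n$ and $\beta>1/2$, then (\ref{eq_printed}) and (\ref{eq_limit}) hold with no further condition on $m$.
\end{itemize}
\end{corollary}

The window condition in (i) is mild. It holds whenever $m\ge n^{1/8}$, while Remark~6 of \citet{li2024} recommends windows from $m=n^{1/2}$ upwards.

\begin{remark}[Necessity of the restrictions]
By Example \ref{ex_tail}, both (\ref{eq_printed}) and (\ref{eq_limit}) can fail for i.i.d.\ errors when $m\asymp(n\wedge p)^a$ with any $0<a<1/q$. By Example \ref{ex_memory}, the rate in (i) can fail for every $\beta<1/3$, and (ii) can fail for every $\beta<1/2$. We do not settle the endpoints $\beta=1/3$ in (i) and $\beta=1/2$ in (ii).
\end{remark}

\begin{remark}[Comparison with the original proof]
The two failures correspond to two steps of the original proof. First, for summands with $r$ moments, Proposition~2.1 of \citet{cck2017} puts $p^{1-2/r}$ in the denominator of $\Delta_2$. The summands here are squares, so $r=q/2$ and the power is $p^{1-4/q}$. Second, the covariance error is taken to be $O(1/m)$, whereas it can be of order $m^{-\beta}$ when $\beta<1$. With these two exponents amended, (\ref{eq_printed}) reads
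\[
\rho_n\lesssim\big(m^{-(\beta\wedge1)}\log^2n\big)^{1/3}+\Delta_1+p^{2/(3q)}\Delta_2.
\]
Theorem \ref{thm_one} implies this bound for all $n,p,m$ and $\beta>0$, because $\theta_m^2\lesssim m^{-(\beta\wedge1)}$ and $1\wedge x\le x^{2/3}$.
\end{remark}

\section{Extension to the Two-Way MOSUM}\label{sec_two}

Let $\cL_1,\ldots,\cL_S\subset\{1,\ldots,p\}$ be nonempty, possibly overlapping neighborhoods, and let $B=\min_s|\cL_s|$. The Two-Way statistic and the covariance of its centered Gaussian counterpart are
\[
\Q_n^\diamond=\max_{i\in\I,\,s\le S}\frac1{\sqrt{|\cL_s|}}\sum_{j\in\cL_s}\E_0(V_{i,j}^2),\qquad
\EE(\Z^\diamond_{i,s}\Z^\diamond_{i',s'})=\frac{|\cL_s\cap\cL_{s'}|}{m^2\sqrt{|\cL_s||\cL_{s'}|}}\,g\Big(\frac{|i-i'|}m\Big).
\]
The covariance formula in \citet{li2024} leaves an index $j$ free, and we read it as averaged over $j$. Put $\rho_n^\diamond=\rho(\Q_n^\diamond,\max_{i,s}\Z_{i,s}^\diamond)$, $\Delta_0^\diamond=m^{-1/3}\log^{2/3}(nS)$, and
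\[
\Delta_1^\diamond=\Big(\frac{(nS)^{4/q}\log^7(pn)}B\Big)^{1/6},\quad
\Delta_2^\diamond=\Big(\frac{(nS)^{4/q}p^{2/q}\log^3(pn)}B\Big)^{1/3},\quad
\Delta_*^\diamond=\Big(\frac{(np)^{4/q}\log^3(nS)}{m^2B}\Big)^{1/3}.
\]

\begin{theorem}[GA for the Two-Way MOSUM]\label{thm_two}
Under Assumptions \ref{asm_moment}--\ref{asm_indep}, for all $n,p,m$ and all neighborhoods,
\[
\rho_n^\diamond\lesssim\theta_m\log(nS)+\Delta_1^\diamond+\Delta_*^\diamond.
\]
\end{theorem}

Theorem \ref{thm_two} does not require the neighborhoods to have comparable sizes. When they do, as in Theorem~3 of \citet{li2024}, we recover the conclusions printed there.

\begin{corollary}[The printed Two-Way statement]\label{cor_two}
Suppose that Assumptions \ref{asm_moment}--\ref{asm_indep} hold and that $\max_s|\cL_s|\le cB$ for a constant $c$. Assume either (i) $m\ge(nS\wedge B)^{1/q}$, or (ii) $B\ge nS$ and $\beta>1/2$. Then $\rho_n^\diamond\to0$ whenever $\Delta_0^\diamond+\Delta_2^\diamond\to0$. If $\beta>1/3$, then also $\rho_n^\diamond\lesssim\Delta_0^\diamond+\Delta_1^\diamond+\Delta_2^\diamond$, with a constant that may depend on $c$.
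\end{corollary}

Theorem \ref{thm_one} and Corollary \ref{cor_one} are the case $S=1$, $\cL_1=\{1,\ldots,p\}$, in which $\rho_n^\diamond=\rho_n$.

\begin{remark}[Cross-sectional dependence]\label{rmk_dep}
We make no claim on Theorem~4 of \citet{li2024}, which allows dependent components. Its Gaussian vector would first have to be redefined. For independent components and a single neighborhood of size $p$, the covariance formula given there yields the variance $8m^{-2}$ and the lag-$m$ covariance $(3-p)m^{-2}$, which is impossible for $p\ge12$. We refer to \citet{li2026} for a calibration under weak cross-sectional dependence.
\end{remark}

\begin{appendices}

\section{Two Counterexamples}\label{sec_examples}

These examples explain the restrictions in Corollary \ref{cor_one} and are not used in Appendix \ref{sec_proofs}. Write $G=mp^{-1/2}\max_i\Z_i$, a maximum of fewer than $n$ centered Gaussian variables of variance $8$. By the union bound, $\PP(G\le4\sqrt{\log n})\to1$.

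\subsection{Short Windows and Heavy Tails}

\begin{example}[One large innovation]\label{ex_tail}
Fix $q\ge8$ and $0<a<1/q$. Choose $\nu\in(1,(q-2)/4)$ and $r>q$ with $\nu+1>r(2a+1)/4$. This is possible because the inequality is strict at $\nu=(q-2)/4$, $r=q$. Let $\epsilon_{t,j}=\eta_{t,j}$ be i.i.d.\ standardized Student $t_r$ variables, and let $n=\lfloor p^\nu\rfloor$, $m=\lceil p^a\rceil$. Then, as $p\to\infty$, we have $\Delta_0+\Delta_1+\Delta_2\to0$ but $\rho_n\to1$.
\end{example}

\begin{proof}
The first claim follows from $a>0$ and $\nu<(q-2)/4$. For the second, write $mp^{-1/2}\Q_n=\max_iT_i$ with $T_i=p^{-1/2}\sum_j(\zeta_{i,j}^2-2)$. Put $z=2(m\sqrt p\log n)^{1/2}$ and $\pi_0=\PP(|\eta_{1,1}|>z)\asymp z^{-r}$. Then $mp\pi_0\to0$ and $np\pi_0\to\infty$.

Fix $i$. For each of the $2mp$ pairs $(t,j)$ with $w_{i,t}\ne0$, consider the event that $|\eta_{t,j}|>z$, that the other $2mp-1$ innovations are at most $z$ in absolute value, and that
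\[
|\zeta_{i,j}-w_{i,t}\eta_{t,j}|\le\log n,\qquad p^{-1/2}\sum_{j'\ne j}(\zeta_{i,j'}^2-2)\ge-\log n.
\]
The last three requirements do not involve $\eta_{t,j}$. They hold with probability $1-o(1)$, uniformly in $(t,j)$, by the union bound and Chebyshev's inequality. The $2mp$ events are disjoint, and on each of them $T_i\ge(3-o(1))\log n$. Hence $\PP(T_i>\log n)\ge mp\pi_0$ for large $p$.

The variables $T_i$ at indices spaced $2m$ apart are independent, and there are at least $n/(4m)$ of them. Thus $\PP(\max_iT_i\le\log n)\le\exp(-np\pi_0/4)\to0$, whereas $\PP(G\le\log n)\to1$.
\end{proof}

\subsection{Slowly Decaying Dependence}

\begin{example}[Variance bias]\label{ex_memory}
Fix $q\ge8$ and $0<\beta<1/2$. Let $p=n^3$, $\log n\le m\le n^{1/3}$ and $\varepsilon=m^{-\beta}$. Take Gaussian innovations and $\epsilon_t=(1-\varepsilon)\eta_t+\varepsilon\eta_{t-4m}$, so that $\sigma_j=1$ and Assumptions \ref{asm_moment}--\ref{asm_indep} hold with $C_0=2$ for every $n$. Then $\Delta_1+\Delta_2=o(\Delta_0)$ and, for large $n$,
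\[
\rho_n\gtrsim1\wedge\frac{\log n}{m^\beta\log m}.
\]
In particular, (\ref{eq_printed}) fails for $\beta<1/3$ and $m=\lfloor n^{1/3}\rfloor$. Both (\ref{eq_printed}) and (\ref{eq_limit}) fail for $m=\lceil\log^an\rceil$ with $2<a<1/\beta$.
\end{example}

\begin{proof}
The first claim holds because $\Delta_1+\Delta_2\lesssim n^{-1/3}$ and $\Delta_0\ge n^{-1/9}$. Let $\gamma=(1-\varepsilon)^2+\varepsilon^2$, so that $1/2\le\gamma\le1-\varepsilon$ for large $n$. By (\ref{eq_kappa}), the Gaussian sequence $\xi_{i,j}=\sqrt mV_{i,j}=(1-\varepsilon)\zeta_{i,j}+\varepsilon\zeta_{i-4m,j}$ has covariance $\gamma\kappa(k/m)$ at lags $0\le k\le2m$. The covariance of the squares of two centered jointly Gaussian variables is twice their squared covariance. Hence the covariance of $\xi_{i,j}^2/\gamma$ at lag $k$ equals $g(k/m)$ for $k\le2m$, and is at least $0=g(k/m)$ for $k>2m$.

Apply Proposition \ref{prop_GA} with $x_{i,j}=\tilde x_{i,j}=\E_0(\xi_{i,j}^2)/(\gamma\sqrt p)$, $B=p$, $\theta=0$, $L=\log n$ and $\tau=n^{-1/2}$. The probability in its bound is exponentially small in $n$. By the inequality of \citet{slepian1962}, increasing the covariances of a centered Gaussian vector while keeping its variances makes its maximum stochastically smaller. So $\PP(\max_iZ_i\le u)\ge\PP(G\le u)$, and for every $u>0$,
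\[
\rho_n\ge\PP(mp^{-1/2}\Q_n\le\gamma u)-\PP(G\le\gamma u)\ge\PP(\gamma u<G\le u)-O(n^{-1/2}\log^{3/2}n).
\]
At least $n/(4m)$ of the $\Z_i$ are independent. The Gaussian tail lower bound therefore gives, for some $c>0$,
\[
\PP\big(G\le4\sqrt{\log(n/m^2)}\big)\le\exp\big(-cm/\sqrt{\log n}\big)\to0.
\]
Thus $G\in(4\sqrt{\log(n/m^2)},4\sqrt{\log n}]$ with probability tending to one. The logarithm of the ratio of these endpoints is $O(\log m/\log n)$, and $\log(1/\gamma)\ge\varepsilon$. The interval is therefore covered by $1+O\{\log m/(\varepsilon\log n)\}$ intervals of the form $(\gamma u,u]$. We choose the most probable one, and note that $n^{-1/2}\log^{3/2}n=o(\varepsilon)$.
\end{proof}

\section{Technical Proofs}\label{sec_proofs}

\subsection{Two Standard Lemmas}

\begin{lemma}[\citealp{bennett1962,fuk1971}]\label{lem_tail}
Let $U_k$ be finitely or countably many independent centered random variables with $\sum_k\EE U_k^2\le v$. Then, for all $x,y>0$,
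\[
\PP\Big(\Big|\sum_kU_k\Big|>x,\ \sup_k|U_k|\le y\Big)\le2\,(1+xy/v)^{-x/(2y)}.
\]
\end{lemma}

\begin{proof}
Define $s>0$ by $e^{sy}=1+xy/v$. The function $(e^z-1-z)/z^2$ is increasing on $\RR$, and it is at most $(e^z-1)/(2z)$ for $z>0$. Since $\EE(U_k\wedge y)\le0$, it follows that
\[
\EE e^{s(U_k\wedge y)}\le1+\frac{s(e^{sy}-1)}{2y}\,\EE U_k^2\le\exp\Big(\frac{sx}{2v}\,\EE U_k^2\Big).
\]
For a finite sum, Markov's inequality gives $\PP(\sum_k(U_k\wedge y)>x)\le e^{-sx/2}$. The same bound holds for the $-U_k$. The countable case follows by Fatou's lemma.
\end{proof}

\begin{lemma}[\citealp{cck2015}]\label{lem_density}
If $Z$ is a centered Gaussian vector in $\RR^d$ with unit variances, then $\max_\varphi Z_\varphi$ has a density bounded by $1+\sqrt{2\log d}$.
\end{lemma}

\begin{proof}
Let $r_{\varphi\psi}=\EE(Z_\varphi Z_\psi)\le1$. The index $\varphi$ is the first maximizer if and only if $Z_\psi-r_{\varphi\psi}Z_\varphi\le(1-r_{\varphi\psi})Z_\varphi$ for all $\psi$, strictly for $\psi<\varphi$. The left-hand sides are independent of $Z_\varphi$, so the conditional probability of this event given $Z_\varphi=z$ is nondecreasing in $z$. Summing over $\varphi$, the maximum has a density $\phi F$, where $\phi=\Phi'$ is the standard normal density and $F\le d$ is nondecreasing. Then $F(z)(1-\Phi(z))\le\int_z^\infty\phi F\le1$. By the Mills ratio bound, $\phi(z)F(z)\le\phi(z)/(1-\Phi(z))\le1+(z\vee0)$. For $z>\sqrt{2\log d}$ we use instead $\phi(z)F(z)\le d\phi(z)\le1$.
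\end{proof}

\subsection{Proof of Proposition \ref{prop_GA}}

We truncate the surrogate, smooth the indicator of the maximum, and interpolate between the truncated sum and $Z$.

\begin{proof}[Proof of Proposition \ref{prop_GA}]
\textit{Step 1 (Truncation).} Let $\bar X_j$ have coordinates $\bar x_{\varphi,j}=\E_0(\tilde x_{\varphi,j}\One_{|\tilde x_{\varphi,j}|\le B^{-1/4}})$. Put $r_{\varphi,j}=\tilde x_{\varphi,j}-\bar x_{\varphi,j}$, $T=\sum_jX_j$ and $W=\sum_j\bar X_j$. By (\ref{eq_conditions}),
\begin{equation}\label{eq_trunc}
|\bar x_{\varphi,j}|\le2B^{-1/4},\qquad\sum_j\EE\bar x_{\varphi,j}^4\le16K/B,\qquad\sum_j\EE r_{\varphi,j}^2\le KB^{-1/2}.
\end{equation}
For any centered $U$, we have $|\EE(r_{\varphi,j}U)|\le\sqrt B\,\EE|\tilde x_{\varphi,j}^3U|\le\sqrt B\,(\EE\tilde x_{\varphi,j}^4+\EE U^4)$. Applying this to both terms of $\tilde x_{\varphi,j}\tilde x_{\psi,j}-\bar x_{\varphi,j}\bar x_{\psi,j}=r_{\varphi,j}\tilde x_{\psi,j}+r_{\psi,j}\bar x_{\varphi,j}$ and summing over $j$ gives
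\begin{equation}\label{eq_bias}
|\mathrm{Cov}(W)-\Gamma|_{\max}\lesssim B^{-1/2}.
\end{equation}
Let $y=3\tau+\theta/\sqrt L$ and $\delta=4KLy$. Then $\sum_j\EE(x_{\varphi,j}-\bar x_{\varphi,j})^2\le2K(\theta^2+\tau^2)\le2KLy^2$, and $|x_{\varphi,j}|\le\tau$ implies $|x_{\varphi,j}-\bar x_{\varphi,j}|\le y$. We apply Lemma \ref{lem_tail} to each coordinate with $x=\delta$ and $v=2KLy^2$. Since $d\,3^{-2KL}\le e^{-L}$,
\begin{equation}\label{eq_coupling}
\PP(|T-W|_\infty>\delta)\le2e^{-L}+\PP\big(\max_{\varphi,j}|x_{\varphi,j}|>\tau\big).
\end{equation}

\textit{Step 2 (Smoothing).} Fix $u\in\RR$ and let $\lambda=B^{1/6}$. For $z\in\RR^d$, define
\[
H(z)=\sum_\varphi e^{\lambda(z_\varphi-u)},\qquad f(z)=\frac1{1+H(z)},\qquad\pi_\varphi(z)=\frac{e^{\lambda(z_\varphi-u)}}{H(z)}.
\]
Since $\lambda\delta\ge2L$ and $d\le e^L$, we have
\begin{equation}\label{eq_sandwich}
\One_{\max_\varphi z_\varphi\le u-\delta}-e^{-L}\le f(z)\le\One_{\max_\varphi z_\varphi\le u+\delta}+e^{-L}.
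\end{equation}
The weights $\pi_\varphi$ sum to one. Writing $\partial_h$ for the derivative along $h\in\RR^d$, we claim that
\begin{equation}\label{eq_deriv}
\sum_{\varphi,\psi}|(\nabla^2f)_{\varphi\psi}|\le3\lambda^2,\qquad
|\partial_h^4f|\lesssim\lambda^4\sum_\varphi\pi_\varphi h_\varphi^4,\qquad
\pi_\varphi(z+h)\le e^{2\lambda|h|_\infty}\pi_\varphi(z).
\end{equation}
The first bound follows by differentiating twice, and the third from the definition. For the second, $\partial_h^4f$ is a fixed linear combination of the terms $(1+H)^{-l-1}\partial_h^{k_1}H\cdots\partial_h^{k_l}H$ with positive $k_1,\ldots,k_l$ summing to $4$. By Jensen's inequality, $|\partial_h^kH|\le\lambda^kH(\sum_\varphi\pi_\varphi h_\varphi^4)^{k/4}$ for $k\le4$, which proves the claim.

\textit{Step 3 (Interpolation).} Let $(\bar X_j')_j$ be an independent copy of $(\bar X_j)_j$, and take $Z$ independent of both. Put $D_j=\bar X_j'-\bar X_j$ and $\hat\Gamma=\frac12\sum_jD_jD_j^\top$, so that $\EE\hat\Gamma=\mathrm{Cov}(W)$. By (\ref{eq_trunc}), each entry of $\sqrt B(\hat\Gamma-\EE\hat\Gamma)$ is a sum of independent centered variables $U_j$ with $|U_j|\le16$ and $\sum_j\EE U_j^2\lesssim1$. As $\EE e^{\pm U_j}\le\exp(e^{16}\EE U_j^2)$, we get $\EE\exp(\sqrt B|\hat\Gamma-\EE\hat\Gamma|_{\max})\lesssim d^2$. Jensen's inequality and (\ref{eq_bias}) now yield
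\begin{equation}\label{eq_Gammahat}
\EE|\hat\Gamma-\Gamma|_{\max}\lesssim LB^{-1/2}.
\end{equation}

Let $W(t)=\sqrt t\,W+\sqrt{1-t}\,Z$. For fixed $t\in(0,1)$, set $R_j=W(t)-\sqrt t\,\bar X_j$, which is independent of $(\bar X_j,\bar X_j')$, and consider
\[
\Psi_j(s)=\EE f\big(W(t)+s\sqrt t\,D_j\big)=\EE f\big(R_j+\sqrt t\,\{(1-s)\bar X_j+s\bar X_j'\}\big),\qquad0\le s\le1.
\]
Exchanging $\bar X_j$ and $\bar X_j'$ shows that $\Psi_j(s)=\Psi_j(1-s)$. The trapezoidal rule for $\int_0^1\Psi_j''$ therefore reads
\begin{equation}\label{eq_trapezoid}
|2\Psi_j'(0)+\Psi_j''(0)|\le\tfrac1{12}\sup_s|\Psi_j^{(4)}(s)|.
\end{equation}
Because $\bar X_j'$ is centered and independent of $W(t)$,
\[
\sum_j\Psi_j'(0)=-\sqrt t\,\EE\langle\nabla f(W(t)),W\rangle,\qquad\sum_j\Psi_j''(0)=2t\,\EE\langle\nabla^2f(W(t)),\hat\Gamma\rangle.
\]
For all $s\in[0,1]$, the point $W(t)+s\sqrt tD_j$ lies within $2/\lambda$ of $R_j$ in the norm $|\cdot|_\infty$. By (\ref{eq_deriv}) and the independence of $R_j$ and $D_j$,
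\[
\sup_s|\Psi_j^{(4)}(s)|\lesssim t^2\lambda^4\sum_\varphi\EE\pi_\varphi(R_j)\,\EE D_{\varphi,j}^4\lesssim t^2\lambda^4\sum_\varphi\EE\pi_\varphi(W(t))\,\EE D_{\varphi,j}^4.
\]
By (\ref{eq_trunc}), the sum of the right-hand side over $j$ is $O(t^2\lambda^4/B)$. Summing (\ref{eq_trapezoid}) over $j$ and dividing by $2t$, we obtain
\[
t^{-1/2}\,\EE\langle\nabla f(W(t)),W\rangle=\EE\langle\nabla^2f(W(t)),\hat\Gamma\rangle+O(\lambda^4/B).
\]
Gaussian integration by parts gives $(1-t)^{-1/2}\,\EE\langle\nabla f(W(t)),Z\rangle=\EE\langle\nabla^2f(W(t)),\Gamma\rangle$. The difference of these two left-hand sides is $2\frac d{dt}\EE f(W(t))$. Integrating over $t$ and using (\ref{eq_deriv}) and (\ref{eq_Gammahat}), we arrive at
\begin{equation}\label{eq_smooth}
|\EE f(W)-\EE f(Z)|\lesssim\lambda^2LB^{-1/2}+\lambda^4/B\lesssim\tau L.
\end{equation}

\textit{Step 4 (Conclusion).} Let $\Delta=\tau L+e^{-L}+\PP(\max_{\varphi,j}|x_{\varphi,j}|>\tau)$. By (\ref{eq_coupling}), (\ref{eq_sandwich}) and (\ref{eq_smooth}), uniformly in $u$,
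\[
\PP(\max_\varphi T_\varphi\le u-2\delta)\le\PP(\max_\varphi Z_\varphi\le u+\delta)+O(\Delta),\qquad
\PP(\max_\varphi Z_\varphi\le u-\delta)\le\PP(\max_\varphi T_\varphi\le u+2\delta)+O(\Delta).
\]
By Lemma \ref{lem_density} applied to $Z/\sqrt8$, shifting the Gaussian threshold by $3\delta$ costs $O(\delta\sqrt L)=O(\tau L^{3/2}+\theta L)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm_one} and \ref{thm_two}}

It suffices to prove Theorem \ref{thm_two}. We apply Proposition \ref{prop_GA} with the surrogate (\ref{eq_surrogate}), which requires bounds on the mean square error and on the largest summand.

\begin{proof}[Proof of Theorem \ref{thm_two}]
We may assume that $\Delta_1^\diamond\le1$, $\Delta_*^\diamond\le1$ and $B^{1/3}\ge2C_0^2$, since otherwise the claimed bound exceeds a positive constant. In particular, $nS\le B^{q/4}$. Let $\xi_{i,j}=\sqrt m\,V_{i,j}$ and $L=\log(nS)\ge1$. For $\varphi=(i,s)$, define
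\[
x_{\varphi,j}=|\cL_s|^{-1/2}\One_{j\in\cL_s}\,\E_0(\xi_{i,j}^2),\qquad\tilde x_{\varphi,j}=|\cL_s|^{-1/2}\One_{j\in\cL_s}\,y_{i,j}.
\]
Then $m\Q_n^\diamond=\max_\varphi\sum_jx_{\varphi,j}$. By (\ref{eq_exact}), $\Gamma$ is exactly the covariance matrix of $m\Z^\diamond$, and its diagonal entries equal $8$.

\textit{Step 1 (Mean square error).} Fix $j$ and drop it from the notation. Let $\alpha_k=A_{k,j,j}/\sum_{l\ge0}A_{l,j,j}$ for $k\ge0$, and $\alpha_k=0$ for $k<0$. Then $\sum_k\alpha_k=1$ and, as $\sigma_j=|\sum_lA_{l,j,j}|$, Assumption \ref{asm_decay} says that $\sum_{k\ge h}|\alpha_k|\le C_0(1\vee h)^{-\beta}$. Up to a sign,
\[
\xi_i=\sum_ta_{i,t}\eta_t,\qquad\text{where }a_i=\sum_k\alpha_kw_{i-k}.
\]
Clearly $|a_i|_2\le\sqrt2\,C_0$. By (\ref{eq_kappa}), $|w_{i-k}-w_i|_2^2=4-2\kappa(k/m)\le6(k\wedge m)/m$ for $k\ge0$. Since $\sqrt{k\wedge m}\le\sum_{h=1}^{k\wedge m}h^{-1/2}$, the triangle inequality gives
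\[
|a_i-w_i|_2\le\sum_k|\alpha_k|\,|w_{i-k}-w_i|_2\le\sqrt{6/m}\,\sum_{h=1}^mh^{-1/2}\sum_{k\ge h}|\alpha_k|\le\sqrt6\,C_0\theta_m.
\]
The Marcinkiewicz--Zygmund inequality yields $\|\sum_tc_t\eta_t\|_8\lesssim|c|_2$ for every square-summable sequence $c$. Using (\ref{eq_surrogate}), $\sum_tw_{i,t}^2=2$ and $\sum_tw_{i,t}^4=2/m$, we obtain $\|y_i\|_4\lesssim1$ and
\[
\|\E_0(\xi_i^2)-y_i\|_2\le\|\xi_i^2-\zeta_i^2\|_2+\Big\|\sum_tw_{i,t}^2\,\E_0(\eta_t^2-\sqrt2\,\eta_t)\Big\|_2\lesssim|a_i-w_i|_2\,|a_i+w_i|_2+m^{-1/2}\lesssim\theta_m.
\]
Hence (\ref{eq_conditions}) holds with $\theta=\theta_m$ and $K\lesssim1$.

\textit{Step 2 (Largest summand).} Choose $\tau=B^{-1/6}+L^{-3/2}\Delta_*^\diamond$ and put $M=\tau\sqrt B\ge B^{1/3}$. Since $\EE\xi_{i,j}^2\le2C_0^2\le M$, the event $|x_{\varphi,j}|>\tau$ forces $\xi_{i,j}^2>M$. For $i\in\I$, the sequence $w_i$ is supported in $\{1,\ldots,n\}$, so that $|a_{i,t}|\le m^{-1/2}\sum_{l=1}^n|\alpha_{l-t}|$. The last sum is at most $C_0$, and its total over $t$ is at most $C_0n$. Thus, for every series,
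\[
\sum_t\max_{i\in\I}|a_{i,t}|^q\le C_0^q\,nm^{-q/2}.
\]
Let $y=\sqrt M/(2q^2)$. By Markov's inequality, the probability that $|a_{i,t}\eta_t|>y$ for some $i$, some $t$ and some series is $O\{np(mM)^{-q/2}\}$. Off this event we apply Lemma \ref{lem_tail} to each $\xi_{i,j}$, with $x=\sqrt M$ and $v=2C_0^2$. This gives
\[
\PP\big(\max_{\varphi,j}|x_{\varphi,j}|>\tau\big)\lesssim np(mM)^{-q/2}+npM^{-q^2}.
\]
As $m\le B^{q/4}\le M^q$, the second term is at most the first. The first equals
\[
\Big(\frac{(\Delta_*^\diamond)^{3/2}}{\tau L^{3/2}}\Big)^{q/2}\le(\Delta_*^\diamond)^{q/4}\le\Delta_*^\diamond.
\]

Proposition \ref{prop_GA} now shows that $\rho_n^\diamond\lesssim\theta_mL+L^{3/2}B^{-1/6}+\Delta_*^\diamond+(nS)^{-1}$. Finally, $(nS)^{-1}\le\theta_m$, and $L^{3/2}B^{-1/6}\lesssim\Delta_1^\diamond$ because $L^9\lesssim(nS)^{4/q}$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor_one} and \ref{cor_two}}

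\begin{proof}
The two conditions in (\ref{eq_limit}) say that $\Delta_0\to0$ and $\Delta_2\to0$, so it suffices to prove Corollary \ref{cor_two}. Deleting the series that lie in no neighborhood leaves $\rho_n^\diamond$ unchanged and can only decrease the bounds. We may thus assume that $p\le cSB$. If $\Delta_2^\diamond\le1$, then $n\le p^{q/4}$, and hence $(\Delta_1^\diamond)^6=(\Delta_2^\diamond)^3p^{-2/q}\log^4(pn)\lesssim(\Delta_2^\diamond)^3$. So $\Delta_2^\diamond\to0$ implies $\Delta_1^\diamond\to0$, and for both claims we may assume that $\Delta_0^\diamond,\Delta_1^\diamond\le1$. Then $nS\le B^{q/4}$ and $L=\log(nS)\lesssim\log(pn)$.

If $nS\le B$, then $(np)^{4/q}\lesssim B^{8/q}\le B$, so that $\Delta_*^\diamond\lesssim m^{-2/3}L\le\theta_mL$. If $nS>B$, we are in case (i) with $m\ge B^{1/q}$, and
\[
(\Delta_*^\diamond/\Delta_2^\diamond)^3\lesssim p^{2/q}S^{-4/q}m^{-2}\lesssim B^{2/q}m^{-2}\le1.
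\]
In both situations Theorem \ref{thm_two} gives $\rho_n^\diamond\lesssim\theta_mL+\Delta_1^\diamond+\Delta_2^\diamond$.

In case (ii), $\theta_mL\lesssim(\Delta_0^\diamond)^{3/2}\le\Delta_0^\diamond$. In case (i), $nS\le(nS\wedge B)^{q/4}\le m^{q^2/4}$, so that $\theta_mL\lesssim\theta_m\log m$. For every $\beta>0$ this tends to zero when $\Delta_0^\diamond\to0$, since then $m\to\infty$. For $\beta>1/3$ it is $O(m^{-1/3})=O(\Delta_0^\diamond)$.
\end{proof}

\end{appendices}
\end{document}
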